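\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newcommand{\LM}{L_{\mathrm{M}}}
\newcommand{\rmax}{\tilde{r}_{\max}}
\newcommand{\rmin}{\tilde{r}_{\min}}

\begin{document}
\title{A Short Proof of the Median Guarantee for Mobile Base Station Deployment in Wireless Powered Spatial Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless powered spatial crowdsourcing, a mobile base station charges the workers from a location chosen according to their reports. Consider $N$ workers with positive transmission rates and a path-loss exponent $\alpha\geq2$, and let $\rho$ be the ratio of the largest rate to the smallest. Jiao et al.\ proved that the charging cost at the coordinate-wise median is at most $2^{\alpha/2}N^{\alpha/2-1}\rho$ times the optimum. In this paper, we give a self-contained proof which consists of one count, one quadratic identity and a comparison of power sums. It needs neither the least squares theorem quoted in the original proof nor the pairing of workers used in later analyses. A separate argument, also without pairing, gives the factor $(1+\rho^{1/(\alpha-1)})^{\alpha-1}$. This factor is the best possible when $N$, the locations and the rates with ratio $\rho$ are unrestricted.
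\end{abstract}

\section{Introduction}

A \emph{spatial crowdsourcing (SC)} platform employs workers to collect data at different places. In the framework of Jiao et al.~\cite{Jiao2019}, the platform pays them in energy, which a mobile base station (BS) delivers by wireless power transfer. Every worker wants the BS nearby and may lie about its position. Following Moulin~\cite{Moulin1980}, the platform therefore takes the median of the reports on each axis. The main result proved in~\cite{Jiao2019}, Proposition~2 there and in the extended version~\cite{Jiao2020}, bounds the resulting loss. For $N$ workers and a path-loss exponent $\alpha\geq2$, the charging cost is within a factor $2^{\alpha/2}N^{\alpha/2-1}\rho$ of the optimum. Here the transmission rates are positive and $\rho$ is the ratio of the largest to the smallest. The key step is quoted from Feldman and Wilf~\cite{Feldman2013}, who showed that the median on a line is a $2$-approximation for the sum of squared distances.

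Several studies of facility location treat the same cost. For equal rates and a BS on the ground, Feigenbaum et al.~\cite{Feigenbaum2017} obtained the factor $2^{\alpha-1}$ on a line. In the plane, Xu et al.~\cite{Xu2019} obtained $2^{(3\alpha-4)/2}\rho$. Goel and Hann-Caruthers~\cite{Goel2023} proved the same bound for equal rates and zero height, and conjectured that the true factor in that case is $2^{\alpha-1}$. Chan et al.~\cite{Chan2026} and Hastings~\cite{Hastings2026} confirmed the conjecture. Their proofs are the simplest self-contained analyses of this cost known to us. They duplicate the workers to make their number even, give artificial signs to coordinates tied with the median, and show that opposite quadrants then hold equally many workers. Finally, they match the workers across quadrants and estimate the cost of each pair.

In this paper, we prove the guarantee of~\cite{Jiao2019} without any of these constructions. Seen from any point of an axis, at least half of the workers are at least as far away as the median. We apply this observation to the \emph{mirror image of the median in the competing location}. Completing a square then gives the factor $2$ for squared distances at once, and we pass to the exponent $\alpha$ as in~\cite{Jiao2019}. As a complement, we use the same count to determine the best factor that does not depend on $N$.

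The ingredients have precedents. Shifting the center of a square before counting is the device in the textbook proof of Cantelli's inequality. That inequality implies the classical fact that the mean lies within one standard deviation of the median~\cite{Hotelling1932}, which is equivalent to the factor $2$. Hastings~\cite[Proposition~2]{Hastings2026} applies the count to first powers at the competing location itself, and obtains a factor $3$ for symmetric norms of the distances. Our complementary result bounds each worker's contribution by the signs of its coordinates, an approach due to Gravin and Jia~\cite{Gravin2025} and extended in~\cite{Hastings2026}.

Section~\ref{sec:model} recalls the system model, and Section~\ref{sec:main} contains the whole proof of the guarantee. Section~\ref{sec:sharp} derives the exact factor. Section~\ref{sec:discussion} compares the proofs and the bounds, and Section~\ref{sec:conclusion} concludes.

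\section{System Model: Mobile BS Deployment}\label{sec:model}

Worker $i\in\mathcal{N}=\{1,\ldots,N\}$ is located at $L_i=(x_i,y_i)$, and $\mathbf{L}=(L_1,\ldots,L_N)$. All sums run over $\mathcal{N}$ unless stated otherwise. The task allocation phase of~\cite{Jiao2019} fixes a total charging power $\tilde{P}_c\geq0$ and transmission rates $\tilde{r}_i$. We use only that the rates are positive, which is needed to define $\rho=\rmax/\rmin$.

\subsection{Power cost and utility}

If the BS is at height $h\geq0$ above $Z=(x,y)\in\mathbb{R}^2$, its distance to worker $i$ is
\[
d_i(Z)=\sqrt{(x_i-x)^2+(y_i-y)^2+h^2}.
\]
For a path-loss exponent $\alpha\geq2$, define the charging cost
\[
C(Z)=\sum_i\tilde{r}_i\,d_i(Z)^{\alpha}.
\]
The SC platform's utility is
\begin{equation}
\hat{u}_m(Z)=\varphi-\frac{\tilde{P}_c\kappa}{\sum_j\tilde{r}_j}\,C(Z),\label{eq:utility}
\end{equation}
where the power transfer constant $\kappa>0$ and the data quality $\varphi=a_1\log(1+a_2\sum_i\tilde{r}_i)$ do not depend on $Z$.

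\subsection{Deployment mechanisms}

The mechanism $\mathsf{M}_{\mathrm{OPT}}$ maximizes~(\ref{eq:utility}) over the task area. The mechanism $\mathsf{M}_{\mathrm{MED}}$ returns, on each axis, the middle coordinate if $N$ is odd and the average of the two middle coordinates if $N$ is even. In both cases its output has the following property.

\begin{defn}\label{def:median}
(Median point) A point $\LM=(x_{\mathrm{M}},y_{\mathrm{M}})$ is a median point if each of the four conditions $x_i\leq x_{\mathrm{M}}$, $x_i\geq x_{\mathrm{M}}$, $y_i\leq y_{\mathrm{M}}$ and $y_i\geq y_{\mathrm{M}}$ holds for at least $N/2$ workers.
\end{defn}

\section{Worst-Case Performance of the Median Mechanism}\label{sec:main}

We recall that for $w_1,\ldots,w_n\geq0$ and $q\geq1$,
\begin{equation}
\sum_{i=1}^n w_i^q\leq\Big(\sum_{i=1}^n w_i\Big)^q\leq n^{q-1}\sum_{i=1}^n w_i^q.\label{eq:power}
\end{equation}
The left inequality follows by summing $w_i^q\leq w_i(w_1+\cdots+w_n)^{q-1}$, and the right one is the convexity of $w\mapsto w^q$.

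\begin{prop}\label{prop:main}
(\cite[Proposition~2]{Jiao2019}) Let $\alpha\geq2$, let the rates be positive, and put $\gamma=2^{\frac{\alpha}{2}}N^{\frac{\alpha}{2}-1}\rmax/\rmin$. Then $C(\LM)\leq\gamma\,C(Z)$ for every median point $\LM$ and every $Z\in\mathbb{R}^2$. In particular,
\begin{equation}
\hat{u}_m(\mathsf{M}_{\mathrm{MED}}(\mathbf{L}))\geq\varphi-\gamma\big(\varphi-\hat{u}_m(\mathsf{M}_{\mathrm{OPT}}(\mathbf{L}))\big).\label{eq:main}
\end{equation}
\end{prop}

\begin{IEEEproof}
Take $\LM$ as the origin and write $Z=(x,y)$. At least $N/2$ workers have $x_ix\leq0$, and each of them has $(x_i-2x)^2\geq4x^2$. Hence
\begin{equation}
2\sum_i(x_i-x)^2-\sum_i x_i^2=\sum_i(x_i-2x)^2-2Nx^2\geq0.\label{eq:key}
\end{equation}
Adding the same inequality for the other axis and using $h^2\leq2h^2$, we get $\sum_i d_i(\LM)^2\leq2\sum_i d_i(Z)^2$. By~(\ref{eq:power}) with $q=\alpha/2$,
\begin{align*}
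C(\LM)&\leq\rmax\Big(\sum_i d_i(\LM)^2\Big)^{\frac{\alpha}{2}}\\
&\leq\rmax\Big(2\sum_i d_i(Z)^2\Big)^{\frac{\alpha}{2}}\\
&\leq\rmax\,2^{\frac{\alpha}{2}}N^{\frac{\alpha}{2}-1}\sum_i d_i(Z)^{\alpha}\leq\gamma\,C(Z).
\end{align*}
By~(\ref{eq:utility}), $\varphi-\hat{u}_m$ is a fixed nonnegative multiple of $C$, so~(\ref{eq:main}) follows.
\end{IEEEproof}

\section{The Exact Factor for Arbitrarily Many Workers}\label{sec:sharp}

The number of workers enters $\gamma$ only through~(\ref{eq:power}). To remove it, we route each worker's distance through a corner of the axis-parallel rectangle spanned by $\LM$ and $Z$. For $\rho=1$ and $h=0$, the next result is the theorem of~\cite{Chan2026,Hastings2026} mentioned in the introduction.

\begin{prop}\label{prop:sharp}
Let $\alpha\geq2$, let the rates be positive, and put $K=(1+\rho^{1/(\alpha-1)})^{\alpha-1}$. Then $C(\LM)\leq K\,C(Z)$ for every median point $\LM$ and every $Z\in\mathbb{R}^2$. For fixed $\alpha$, $h$ and $\rho$, no smaller factor holds for $\mathsf{M}_{\mathrm{MED}}$ over all $N$, all locations in the plane and all rates with ratio $\rho$.
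\end{prop}

\begin{IEEEproof}
Again take $\LM$ as the origin and $Z=(x,y)$. Let $s_i=1$ if $x_ix>0$ and $s_i=-1$ otherwise, and define $t_i$ from $y_iy$ in the same way. Definition~\ref{def:median} gives $\sum_i s_i\leq0$ and $\sum_i t_i\leq0$. Assign to worker $i$ the corner
\[
Q_i=\Big(\frac{1+s_i}{2}\,x,\ \frac{1+t_i}{2}\,y\Big).
\]
The first coordinate contributes $0$ to $\langle L_i-Q_i,Q_i-Z\rangle$ if $s_i=1$, and $-x_ix\geq0$ if $s_i=-1$. The second coordinate behaves likewise. Thus $d_i(Q_i)^2+\|Q_i-Z\|^2\leq d_i(Z)^2$, and the left inequality of~(\ref{eq:power}) gives
\begin{equation}
d_i(Q_i)^{\alpha}\leq d_i(Z)^{\alpha}-\|Q_i-Z\|^{\alpha}.\label{eq:corner}
\end{equation}
The triangle inequality in $\mathbb{R}^3$ gives $d_i(\LM)\leq d_i(Q_i)+\|Q_i\|$. For $A,B\geq0$, H\"older's inequality for the vectors $(A,\rho^{-1/\alpha}B)$ and $(1,\rho^{1/\alpha})$ gives $(A+B)^{\alpha}\leq K(A^{\alpha}+B^{\alpha}/\rho)$. Combining these with~(\ref{eq:corner}) and $\tilde{r}_i/\rho\leq\rmin\leq\tilde{r}_i$, we obtain
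\begin{equation}
\tilde{r}_i\,d_i(\LM)^{\alpha}\leq K\big(\tilde{r}_i\,d_i(Z)^{\alpha}+\rmin\,e_i\big),\label{eq:worker}
\end{equation}
where $e_i=\|Q_i\|^{\alpha}-\|Q_i-Z\|^{\alpha}$. With $\Delta=|x|^{\alpha}-|y|^{\alpha}$, we have
\[
e_i=\frac{\|Z\|^{\alpha}+\Delta}{2}\,s_i+\frac{\|Z\|^{\alpha}-\Delta}{2}\,t_i.
\]
Indeed, both sides equal $\|Z\|^{\alpha}$ for the signs $(1,1)$ and $\Delta$ for $(1,-1)$, and both are negated when the two signs are reversed. The two coefficients are nonnegative, so $\sum_i e_i\leq0$. Summing~(\ref{eq:worker}) proves the upper bound.

For the lower bound, put $\theta=\rho^{1/(\alpha-1)}$. Place $k+1$ workers of rate $1$ at the origin and $k$ workers of rate $\rho$ at $((1+\theta)\ell,0)$. The only median point is the origin. For $Z=(\theta\ell,0)$, the relation $\theta^{\alpha}=\rho\theta$ gives
\[
\lim_{\ell\to\infty}\frac{C(\LM)}{C(Z)}=\frac{k\rho(1+\theta)^{\alpha}}{(k+1)\theta^{\alpha}+k\rho}=\frac{k(1+\theta)^{\alpha}}{(k+1)\theta+k}.
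\]
This tends to $(1+\theta)^{\alpha-1}=K$ as $k\to\infty$.
\end{IEEEproof}

The lower bound treats the rates and the size of the task area as free parameters. We do not claim that these rates arise as an equilibrium of the task allocation phase.

\section{Comparisons and Discussions}\label{sec:discussion}

We first compare the proofs. The argument in~\cite{Jiao2019} goes from the median to the mean by the theorem of~\cite{Feldman2013}, then to a weighted mean, and only then to the optimum. The single line~(\ref{eq:key}) replaces these steps, including the quoted theorem, because it compares the median directly with an arbitrary point. One could instead prove the factor $2$ by pairing workers on each axis, as in~\cite[Lemma~1]{Chan2026}. This avoids the quadrant count, but still needs a matching and a chain of estimates for each pair. One could also deduce it from the inequality between mean and median, which needs its own proof and the variance decomposition. In~(\ref{eq:key}) we only discard nonnegative terms, and ties and the parity of $N$ require no attention.

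We next compare the factors. Since $\rho\geq1$, we have $K\leq2^{\alpha-1}\rho$, and $2^{\alpha-1}\rho\leq\gamma$ for $N\geq2$. For $\alpha=2$, the factor $\gamma=2\rho$ becomes $K=1+\rho$. For $N=50$, $\alpha=4$ and $\rho=8$, we have $\gamma=1600$, the factor of~\cite{Xu2019} is $128$, and $2^{\alpha-1}\rho=64$, whereas $K=27$.

Lastly, it is useful that the proofs cover every median point, because averaging the two middle reports is not strategyproof for even $N$. With workers at $(2,0)$ and $(4,0)$, the first can report $(0,0)$ and move the BS from $(3,0)$ to its own location. Taking the lower middle report on each axis is strategyproof~\cite{Moulin1980,Chan2026}, and both propositions apply to that rule unchanged.

\section{Conclusion}\label{sec:conclusion}

We have given a short, self-contained proof of the worst-case guarantee of~\cite{Jiao2019} for median deployment, with the original constant, for all $N$, all heights, all positive rates and all $\alpha\geq2$. Its main step measures the workers' squared distances from the mirror image of the median. Under the same assumptions, a separate argument has shown that the best factor independent of $N$ and of the locations, over all rates with ratio $\rho$, is $(1+\rho^{1/(\alpha-1)})^{\alpha-1}$.

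\end{document}
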